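# Strong Convergence and Rates of a Dai-Liao Type Three-Term Conjugate Gradient Algorithm, with a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deng, Lv and Wan proved that $\liminf\|g_k\|=0$ for their three-term conjugate gradient algorithm with a modified Armijo line search. We study the same algorithm for objectives that are bounded below and have an $L$-Lipschitz gradient near the initial level set. Let $\delta_2$ be the coefficient of the quadratic term in the line search. We show that $\sum\|g_k\|^2<\infty$ if $L<4\delta_2$. The same holds if the iterates are bounded and the oscillation of the Hessian is less than $4\delta_2$ at their accumulation points, as it is for every $C^2$ objective. For $L=4\delta_2$ we still have $g_k\to0$. An example with nonstationary accumulation points shows that the constant $4$ cannot be increased. With no relation between $L$ and $\delta_2$, we prove that $\min_{j\le k}\|g_j\|=o(k^{-1/2})$, and that bounded iterates converge under the Kurdyka-Łojasiewicz property, with rates when its exponent is known.

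**Key words:** *unconstrained optimization, three-term conjugate gradient method, strong convergence, Armijo-type line search, Kurdyka-Łojasiewicz property*

**Mathematics Subject Classification:** *90C26, 90C30, 65K05*

## 1 Introduction

For nonconvex problems, the usual convergence theorem for a conjugate gradient method states that $\liminf\|g_k\|=0$. This gives no rate and allows nonstationary accumulation points. Theorems of this kind were proved by Zhang, Zhou and Li [17] for a three-term Polak-Ribière-Polyak (PRP) method, and by Deng, Lv and Wan [6, Theorem 3.9] for the Dai-Liao type algorithm DLTTCG. The latter assumes a bounded level set and a Lipschitz gradient.

Stronger conclusions are available for other methods. Grippo and Lucidi [9] obtained $g_k\to0$ for the PRP method with steps tied to $|g_k^Td_k|/\|d_k\|^2$. Li and Zhou [12] proved strong and locally linear convergence of the method in [17] under another Armijo search. Complexity bounds were derived with restarts in [4, 13, 14]. Hamana and Narushima [10] obtained square summable residuals by correcting the gradient difference in a three-term method. In [10, 13], the safeguards enforce an angle condition $\|d_k\|\le C\|g_k\|$. The standard theory of convergence of the iterates [1, 2] also rests on an angle or relative error condition. DLTTCG has no such safeguard, and $\|d_k\|/\|g_k\|$ can be unbounded.

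In this paper, we strengthen the theorem of [6] without changing the algorithm. Throughout, $f$ is bounded below and its gradient is $L$-Lipschitz near the initial level set, which need not be bounded.

1. The series $\sum_k\min_{j\le k}\|g_j\|^2$ always converges, with an explicit bound.
2. If $L<4\delta_2$, or if $f\in C^2$ and the iterates are bounded, then eventually $\|g_k\|^2\le C(f_{k-1}-f_{k+1})$. Thus two iterations achieve the decrease of a gradient step, up to a constant factor. If $L=4\delta_2$, then still $g_k\to0$.
3. For every $\lambda>4$ and all large $\delta_2$, the conclusion $g_k\to0$ can fail with $L=\lambda\delta_2$. A local form of this threshold is sharp for all parameter values.
4. Bounded iterates have finite length under the Kurdyka-Łojasiewicz (KL) property. Under the Polyak-Łojasiewicz inequality, the function values converge at a global linear rate.

Section 2 recalls the search direction. The convergence theorems are proved in Section 3, and the example is constructed in Section 4. Section 5 concludes.

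## 2 The Three-Term Conjugate Gradient Direction

We consider
$$\min f(x),\quad x\in\mathbb R^n,$$
where $f$ is continuously differentiable with gradient $g$. Write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k=\alpha_kd_k$ and $y_k=g_{k+1}-g_k$. Building on [5, 7], the method of [6] fixes $\mu>0$ and sets
$$\overline{y_k}=y_k-\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2}g_{k+1},\qquad D_k=|d_k^T\overline{y_k}|+\mu\|g_{k+1}\|^2 .$$
Its directions are $d_0=-g_0$ and
$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(y_k-s_k)}{D_k}d_k+\frac{g_{k+1}^Td_k}{D_k}(s_k-y_k).$$
Since $s_k$ is parallel to $d_k$, the terms containing $s_k$ cancel:
$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^Ty_k)d_k-(g_{k+1}^Td_k)y_k}{D_k}.\tag{2.1}$$
As observed in [6], it follows that
$$g_k^Td_k=-\|g_k\|^2,\qquad \|g_k\|\le\|d_k\|.\tag{2.2}$$
The numerator in (2.1) is unchanged when $y_k$ is replaced by its component orthogonal to $d_k$. Bessel's inequality therefore gives
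$$\|d_{k+1}\|\le\|g_{k+1}\|\Big(1+\frac{\|d_k\|\|y_k\|}{D_k}\Big).\tag{2.3}$$

## 3 The Algorithm and its Convergence

### 3.1 Statement of the algorithm

**Algorithm 3.1** (DLTTCG [6], with zero tolerance)**.**

*Step 1.* Choose $x_0$, $\delta_1,\rho\in(0,1)$ and $\delta_2,\mu>0$. Put $d_0=-g_0$ and $k=0$.

*Step 2.* Stop if $g_k=0$.

*Step 3.* Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
$$f(x_k+\alpha d_k)<f_k+\delta_1\alpha g_k^Td_k-\delta_2\alpha^2\|d_k\|^2.\tag{3.1}$$

*Step 4.* Put $x_{k+1}=x_k+\alpha_kd_k$. If $g_{k+1}\neq0$, compute $d_{k+1}$ from (2.1). Increase $k$ by one and go to Step 2.

We suppose that the algorithm does not stop, so that $g_k\ne0$ for all $k$.

### 3.2 Global convergence

Let $\Omega=\{x: f(x)\le f_0\}$.

**Assumption 3.2.** $f_*=\inf f>-\infty$.

**Assumption 3.3.** For some $r>0$ and $L>0$, the gradient $g$ is $L$-Lipschitz on $\{x:\operatorname{dist}(x,\Omega)<r\}$.

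Both follow from the assumptions of [6], under which $\Omega$ is compact. They are in force throughout this section. Put
$$m=\min\Big\{1,\frac{2\rho(1-\delta_1)}{L+2\delta_2}\Big\},\quad K=\max\Big\{\frac4m,\frac{2L}\mu\Big\},\quad c_\mu=\max\Big\{2,\frac9{2\mu}\Big\},\quad M_k=\min_{j\le k}\|g_j\|.$$
We begin with the standard line search estimates.

**Proposition 3.4.** *Step 3 is well defined, and*
$$\delta_2\|s_k\|^2\le f_k-f_{k+1},\qquad \|s_k\|\|d_k\|\ge m\|g_k\|^2.\tag{3.2}$$
*In particular, $\sum\|s_k\|^2\le(f_0-f_*)/\delta_2$.*

*Proof.* Let
$$\bar\alpha=\frac{2(1-\delta_1)\|g_k\|^2}{(L+2\delta_2)\|d_k\|^2}.$$
If $0<\alpha<\bar\alpha$ and the segment $[x_k,x_k+\alpha d_k]$ lies within distance less than $r$ of $\Omega$, then the descent lemma gives (3.1). Hence the ray cannot leave $\Omega$ before $\bar\alpha$, and every $\alpha\in(0,\bar\alpha)$ satisfies (3.1). Thus $\alpha_k=1$ or $\alpha_k\ge\rho\bar\alpha$. Now (3.2) follows from (2.2) and (3.1). □

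The next lemma replaces the angle condition. It quantifies the familiar principle that short steps damp the directions of PRP-like methods [8]. Call an index $i$ *regular* if $\|d_i\|\le2\|g_i\|$. The index $0$ is regular. A *block* consists of a regular index and the irregular indices that follow it before the next regular one.

**Lemma 3.5.** *If $k$ lies in the block that starts at $i$, then*
$$\|g_k\|\prod_{j=i+1}^k\|g_j\|\le K\|s_i\|\prod_{j=i}^{k-1}\big(K\|s_j\|\big).\tag{3.3}$$
*Consequently, for all $p>0$ and $N\ge0$,*
$$\sum_{k=0}^NM_k^p\le6K^p\sum_{k=0}^N\|s_k\|^p.\tag{3.4}$$

*Proof.* If $j$ is irregular, then $\|d_j\|-\|g_j\|>\|d_j\|/2$. With (2.3) and $D_{j-1}\ge\mu\|g_j\|^2$, this yields
$$\|g_j\|\|d_j\|\le K\|s_{j-1}\|\|d_{j-1}\|.$$
Multiply these inequalities for $i<j\le k$. Then use $\|g_k\|\le\|d_k\|$ and
$$\|d_i\|\le4\|g_i\|^2/\|d_i\|\le K\|s_i\|.$$
This proves (3.3).

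By (3.3), $M_k/K$ is at most the geometric mean of the first $k-i+1$ terms of the sequence $\|s_i\|,\|s_i\|,\|s_{i+1}\|,\dots$. Carleman's inequality [11, Theorem 334] states that
$$\sum_l(a_1\cdots a_l)^{1/l}\le \mathrm e\sum_la_l\qquad(a_l\ge0).$$
Apply it to the $p$-th powers in each block, truncated at $N$, and add. Since $2\mathrm e<6$, we obtain (3.4). □

So far, as in [6], the term $|d_k^T\overline{y_k}|$ in $D_k$ has been discarded. We now use it. Define
$$Q_k=|s_k^Ty_k|+|g_k^Ts_k|>0.$$

**Lemma 3.6.** *For every $k$,*
$$\|g_{k+1}\|\le\max\Big\{2\|y_k\|,\ \frac1m\Big(1+c_\mu\frac{\|s_k\|\|y_k\|}{Q_k}\Big)\|s_{k+1}\|\Big\}.\tag{3.5}$$

*Proof.* We may assume that $\|y_k\|\le\|g_{k+1}\|/2$. Then $\|g_k\|\le\frac32\|g_{k+1}\|$, and $\omega=g_{k+1}^Ty_k/\|g_{k+1}\|^2$ satisfies $|\omega|\le\frac12$. Since $d_k^Tg_{k+1}=d_k^Ty_k-\|g_k\|^2$, we have
$$d_k^T\overline{y_k}=(1-\omega)d_k^Ty_k+\omega\|g_k\|^2.$$
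Hence
$$Q_k/\alpha_k=|d_k^Ty_k|+\|g_k\|^2\le2|d_k^T\overline{y_k}|+2\|g_k\|^2\le c_\mu D_k.$$
By (2.3),
$$\|d_{k+1}\|/\|g_{k+1}\|\le1+c_\mu\|s_k\|\|y_k\|/Q_k.$$
The second inequality of (3.2), at index $k+1$, completes the proof. □

It remains to bound $Q_k$ from below. The proof rederives the known interpolation inequality for smooth nonconvex functions; see [16].

**Lemma 3.7.** *Let $A$ be a symmetric matrix and $\ell>0$. If $x\mapsto g(x)-Ax$ is $\ell$-Lipschitz on the closed ball with center $x_k$ and radius $\|s_k\|$, then*
$$Q_k\ge\Big(\delta_2-\frac\ell4\Big)\|s_k\|^2+\frac{\|y_k-As_k\|^2}{4\ell}.\tag{3.6}$$

*Proof.* Let $E=f_k-f_{k+1}+\frac12(g_k+g_{k+1})^Ts_k$ be the error of the trapezoidal rule. By (3.2),
$$\delta_2\|s_k\|^2\le E-g_k^Ts_k-\tfrac12y_k^Ts_k\le E+Q_k.$$
It thus suffices to show that $E\le\frac\ell4\|s_k\|^2-\frac1{4\ell}\|y_k-As_k\|^2$. Subtracting $\frac12x^TAx$ from $f$ does not change $E$, so for this purpose we may take $A=0$. The point $z=x_k+s_k/2-y_k/(2\ell)$ lies in the ball, and therefore
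$$f_k+g_k^T(z-x_k)-\tfrac\ell2\|z-x_k\|^2\le f(z)\le f_{k+1}+g_{k+1}^T(z-x_{k+1})+\tfrac\ell2\|z-x_{k+1}\|^2.$$
Expanding the outer terms gives the required bound. □

**Definition 3.8.** The *oscillation of the Hessian* at $\bar x$, denoted $\operatorname{osc}(\bar x)$, is the infimum of all $\ell>0$ such that, for some symmetric $A$, the map $x\mapsto g(x)-Ax$ is $\ell$-Lipschitz near $\bar x$.

On $\Omega$ we have $\operatorname{osc}\le L$. Adding a $C^2$ function to $f$ does not change the oscillation. In particular, it is zero wherever $f$ is $C^2$.

We can now state the main result.

**Theorem 3.9.** *Let $\{x_k\}$ be generated by Algorithm 3.1 under Assumptions 3.2 and 3.3.*

*(i) We have $\sum_{k\ge0}M_k^2\le6K^2(f_0-f_*)/\delta_2$. In particular, $M_k=o(k^{-1/2})$.*

*(ii) Suppose that one of the following holds:*

- *(a) $\{x_k\}$ is bounded and $\operatorname{osc}(\bar x)<4\delta_2$ at each accumulation point $\bar x$;*
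- *(b) $L<4\delta_2$;*
- *(c) $f$ is convex.*

*Then there is a constant $C$ such that*
$$\|g_k\|^2\le C(f_{k-1}-f_{k+1})\quad\text{for all large }k,\tag{3.7}$$
*and $\sum_{k\ge0}\|g_k\|^2<\infty$.*

*(iii) If $L\le4\delta_2$, then $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* (i) Take $p=2$ in (3.4) and use Proposition 3.4. A nonincreasing summable sequence is $o(1/k)$.

(ii) We claim that $Q_k\ge q\|s_k\|^2$ for some $q>0$ and all large $k$. Recall that $s_k\to0$.

In case (a), each accumulation point is the center of a ball on which some $g(x)-Ax$ is Lipschitz with a constant below $4\delta_2$. Finitely many of the concentric open balls of half the radius cover the compact set of accumulation points. They contain $x_k$ for all large $k$, so the claim follows from (3.6). In case (b), use (3.6) with $A=0$ and $\ell=L$. In case (c),
$$Q_k\ge-g_k^Ts_k\ge f_k-f_{k+1}\ge\delta_2\|s_k\|^2.$$

By the claim and (3.5), for large $k$,
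$$\|g_{k+1}\|\le\max\Big\{2L,\frac{1+c_\mu L/q}{m}\Big\}\max\{\|s_k\|,\|s_{k+1}\|\}.$$
Together with (3.2), this gives (3.7). Summation gives the last assertion.

(iii) For large $k$, (3.6) gives $Q_k\ge\|y_k\|^2/(4L)$. Multiplying (3.5) by $\|y_k\|$, we get
$$\|g_{k+1}\|\|y_k\|\le2L^2\|s_k\|^2+\frac{L(1+4c_\mu)}m\|s_k\|\|s_{k+1}\|.$$
The right side is summable. So is $\|y_k\|^2$, and
$$\|g_{k+1}\|^2-\|g_k\|^2=2g_{k+1}^Ty_k-\|y_k\|^2.$$
Hence $\|g_k\|^2$ converges. By (i), its limit is zero. □

Part (i) contains [6, Theorem 3.9]. It shows that $\|g_k\|\le\epsilon$ is reached within $6K^2(f_0-f_*)/(\delta_2\epsilon^2)$ iterations. This counts iterations and gradient evaluations, but not the function values used in backtracking. Part (ii) applies to every $C^2$ function with a bounded level set, whatever the parameters.

### 3.3 Convergence of the iterates

The function $f$ has the *KL property* at $\bar x$ (see [2, 3]) if
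$$\varphi'(f(x)-f(\bar x))\,\|g(x)\|\ge1$$
for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<t_0$. Here $t_0>0$, and $\varphi$ is continuous and concave on $[0,t_0)$, vanishes at $0$, and is $C^1$ with $\varphi'>0$ on $(0,t_0)$. The property has *exponent* $\tau$ if $\varphi$ can be taken to be a multiple of $t^{1-\tau}$. Real analytic and semialgebraic functions have the KL property everywhere.

The next theorem needs none of the conditions (a)–(c).

**Theorem 3.10.** *Let Assumptions 3.2 and 3.3 hold.*

*(i) If $\{x_k\}$ is bounded and $f$ has the KL property at each accumulation point, then $\sum\|s_k\|<\infty$ and $x_k$ converges to a stationary point $x^*$.*

*(ii) Suppose in addition that the property has exponent $\tau$ at $x^*$. If $\tau=\frac12$, then $f_k$ and $x_k$ converge R-linearly. If $\frac12<\tau<1$, then*
$$f_k-f(x^*)=O\big(k^{-1/(2\tau-1)}\big),\qquad\|x_k-x^*\|=O\big(k^{-(1-\tau)/(2\tau-1)}\big).$$

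*(iii) If $\|g(x)\|^2\ge c^2(f(x)-f_*)$ on $\Omega$ for some $c>0$, then for all $k$,*
$$f_k-f_*\le(f_0-f_*)\exp\Big(-\frac{k}{2+2K^2/(\delta_2c^2)}\Big).$$

*Proof.* (i) Let $\Delta_k=f_k-\lim_j f_j>0$. As in [3], cover the set of accumulation points by finitely many KL neighborhoods and add the corresponding functions $\varphi$. This gives one $\varphi$ and an index $k_1$ with $\varphi'(\Delta_k)\|g_k\|\ge1$ for $k\ge k_1$.

Put $h_k=c/\varphi'(\Delta_k)$, where $c\in(0,1]$ is chosen so that $h_{k_1}\le M_{k_1}$. The sequence $h_k$ is nonincreasing, so $h_k\le M_k$ for all $k\ge k_1$. Concavity and (3.2) give
$$c\delta_2\|s_k\|^2/h_k\le\varphi(\Delta_k)-\varphi(\Delta_{k+1}).$$
By the Cauchy-Schwarz inequality and (3.4) with $p=1$,
$$\Big(\sum_{k=k_1}^N\|s_k\|\Big)^2\le\sum_{k=k_1}^N\frac{\|s_k\|^2}{h_k}\sum_{k=k_1}^Nh_k\le\frac{6K\varphi(\Delta_{k_1})}{c\delta_2}\sum_{k=0}^N\|s_k\|.$$
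Thus $\sum\|s_k\|<\infty$. The limit of $x_k$ is stationary by Theorem 3.9(i).

(ii), (iii) In (ii), there is $c>0$ such that $\|g_k\|\ge h_k:=c\Delta_k^\tau$ for all $k\ge0$. In (iii), the same holds with $\tau=\frac12$ and $\Delta_k=f_k-f_*$. Put $u_j=K^2\|s_j\|^2/h_j^2$. For $k$ in the block starting at $i$, (3.3) gives
$$(h_k/h_i)^4\le u_i\prod_{j=i}^{k-1}u_j.$$
Taking logarithms and using $\log u\le u-1$, we find
$$k-i+1\le4\log(h_i/h_k)+2\sum_{j=i}^ku_j.$$
Add these inequalities over the blocks, truncated at $N-1$. Since $h_k$ decreases and (3.2) holds,
$$N\le4\tau\log\frac{\Delta_0}{\Delta_N}+\frac{2K^2}{\delta_2c^2}\int_{\Delta_N}^{\Delta_0}t^{-2\tau}\,dt.$$
This proves (iii) and the rates for $f_k$ in (ii).

For $\tau=\frac12$, the rate for $x_k$ follows from $\|s_k\|^2\le\Delta_k/\delta_2$. For $\tau>\frac12$, add the bounds
$$\sum_{j=l}^{2l-1}\|s_j\|\le(l\Delta_l/\delta_2)^{1/2}$$
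for $l=k,2k,4k,\dots$. □

## 4 Sharpness of the Threshold

Numerical results for Algorithm 3.1 are reported in [6]. Here we test the limits of Theorem 3.9 by an example. As in Powell's counterexample for the PRP method [15], we prescribe the iterates and gradients first, and then fit a function to them.

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $\delta_1,\rho\in(0,1)$, $\delta_2,\mu>0$ and $\Lambda>4\delta_2$, and put $I=[0,1]\times\{0\}\times\{0\}$. Then there are a coercive $f\in C^1(\mathbb R^3)$ and a starting point such that:*

*(i) $g$ is $(\Lambda+C_0)$-Lipschitz on $\mathbb R^3$ and $\Lambda$-Lipschitz on a neighborhood of $I$;*

*(ii) the set of accumulation points of Algorithm 3.1 is $I$, and only the two endpoints of $I$ are stationary.*

This function satisfies the assumptions of [6], so the lower limit in that paper cannot be replaced by a limit. For every choice of parameters, the bound $4\delta_2$ in condition (a) cannot be increased. Moreover, given $\lambda>4$, take $\Lambda=(4+\lambda)\delta_2/2$ and $\delta_2\ge2C_0/(\lambda-4)$. Then $\Lambda+C_0\le\lambda\delta_2$, so the constant $4$ in condition (b) and in Theorem 3.9(iii) cannot be increased either.

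In the example, the iterates sweep along rows that approach $I$. The directions are very long and almost orthogonal to the gradients. Along each row $f$ is close to a descending staircase, and a few short steps on each tread steer the next direction.

*Proof.* Put $\kappa=\max\{\frac12,\rho(2-\rho)\}<1$ and fix $\nu$ with
$$1<\nu<\min\{1/\kappa,\ \Lambda/(4\delta_2)\}.$$
Let $\varepsilon$ be the reciprocal of a sufficiently large integer, and put $\eta=\varepsilon^9\delta_2$. The constants in $O(\cdot)$ depend only on $\rho$. Write $x=(\xi_1,\xi_2,\xi_3)$. We call the span of $e_1,e_2$ horizontal and $e_3$ vertical.

**Step 1: A path and a staircase.** For $n\ge0$, put $w_n=2^{-n}$ and $h_n=\varepsilon4^{-n}$. Row $n$ consists of the points $(jh_n,w_n,0)$ with $0\le j\le1/h_n$. Traverse it in the direction $(-1)^ne_1$, and then pass to row $n+1$ in the direction $-e_2$.

This lists the vertices as $p_0,p_1,\dots$. Put $\sigma_i=p_{i+1}-p_i$ and $a_i=\sigma_i/\|\sigma_i\|$. Write $h(i)=h_n$ when $p_i$ is in row $n$. Distinct vertices $p_i,p_{i'}$ are at least $\max\{h(i),h(i')\}$ apart. The first and last vertices of a row are called *corners*.

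Let $P$ be the $C^1$ function that equals $0$ on $(-\infty,\varepsilon]$, equals $1$ on $[1-\varepsilon,\infty)$, and has $P''=\pm4/(1-2\varepsilon)^2$ on the two halves of $[\varepsilon,1-\varepsilon]$. It is nondecreasing, and $P(t)\le2t$ for $t\ge0$. With $t_n=\xi_1$ for even $n$ and $t_n=1-\xi_1$ for odd $n$, define
$$U_n=\sum_{l<n}h_l+h_n^2\sum_{j=0}^{1/h_n-1}P\Big(\frac{t_n}{h_n}-j\Big),\qquad T_n=P\Big(\frac{w_n-\xi_2}{w_{n+1}}\Big),$$
$$U=U_0+\sum_{n\ge0}T_n\,\big(w_{n+1}^2+U_{n+1}-U_n\big).$$
We have $0\le U_{n+1}-U_n\le2h_n=8\varepsilon w_{n+1}^2$ and $U_n'=O(h_n)$. The series converges uniformly together with its gradient.

On the strip $w_{n+1}\le\xi_2\le w_n$, the function $U$ differs by a constant from
$$w_{n+1}^2T_n+(1-T_n)U_n+T_nU_{n+1}.$$
There its Hessian has, almost everywhere, diagonal entries of modulus at most $4+O(\varepsilon)$ and off-diagonal entries $O(\varepsilon)$. Thus $U$ is bounded and $\nabla U$ is $(4+O(\varepsilon))$-Lipschitz. Also, $U$ is independent of $\xi_3$ and is constant within distance $\varepsilon h(i)$ of $p_i$. Finally,
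$$U(p_i+t\sigma_i)-U(p_i)\ \begin{cases}\le0,&t\le0,\\=\|\sigma_i\|^2,&t=1,\\\le(2t-1+O(\varepsilon))\|\sigma_i\|^2,&t\ge1.\end{cases}\tag{4.1}$$

Along a row, the last bound follows from $\sum_{j\ge0}P(t-j)\le2t-1$. For the passage from row $n$ to row $n+1$, note that $U$ is nonincreasing in $\xi_2$ and that $U_{n+1}=U_n$ at $p_i$. For $t\ge1$ and $l>n$, we have $T_l\le T_{n+1}\le4(t-1)$. The third bound then follows from $\sum_{l>n}w_{l+1}^2=w_{n+1}^2/3$ and $\sum_{l\ge n}h_l=O(\varepsilon)w_{n+1}^2$.

**Step 2: Gradients and directions.** We prescribe vectors $g_k$, and (2.1) then determines $d_k$. For a horizontal unit vector $a$, let $[\gamma,V,a]$ denote the state
$$g_k=\gamma e_3,\qquad d_k=-\gamma e_3+Va.$$
Substitution in (2.1) verifies the following two moves.

*Scaling.* If $g_{k+1}=\gamma'e_3\neq0$, then $\overline{y_k}=0$ and the new state is $[\gamma',(1-\gamma/\gamma')V/\mu,a]$.

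*Turning.* Let $\gamma>0$, let $V>0$ be large, and let $a'\perp a$ be a horizontal unit vector. Put $c=\gamma/3$ and $g_{k+1}=c(a+a')$. Then $D_k=\gamma^2+2\mu c^2$ and
$$d_{k+1}=-c(a+a')+A(a-a')+Be_3,\qquad A=\frac{c^2V}{D_k},\quad B=\frac{c\gamma(V-2c)}{D_k}.$$
Next take $g_{k+2}=\gamma'e_3$ with $\gamma'=-cB/(A-c)$. Then $D_{k+1}=2c^2+\mu\gamma'^2$, and the new state is $[\gamma',-2\gamma'^2A/D_{k+1},a']$.

As $V\to\infty$, both $\|d_{k+1}\|$ and $\|d_{k+2}\|$ tend to infinity, $\gamma'\to-\gamma$, and
$$d_{k+1}/\|d_{k+1}\|\to(a-a'+3e_3)/\sqrt{11}.$$
These limits are uniform for $\gamma$ in compact subsets of $(0,\infty)$. We call $d_{k+1}$ *oblique*.

To each vertex $p_i$ we assign a *group* of consecutive indices: five at a corner, and three otherwise.

At a corner with $i\ge1$, the first two indices perform a turn from $a_{i-1}$ to $a_i$. At $p_0$, we take instead $g_0=\varepsilon^2h_0e_1$ and $g_1=\gamma'e_3$ with $\gamma'<0$. Then
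$$d_1=-\gamma'e_3-\frac{\gamma'^2}{\|g_0\|^2+\mu\gamma'^2}\,g_0,$$
and we choose $\gamma'$ so that $\|d_1\|=\varepsilon^4h_0$. In both cases we reach a state $[\gamma',V',a_i]$ with $\gamma',V'<0$.

Put $b_i=\eta h(i)$ and $\Gamma_i=(\eta/\pi)\sin(\pi\xi_1(p_i))\ge0$. The last three indices of every group are scalings to values $\gamma_1,\gamma_2,\gamma_3$, where
$$\gamma_2=\Gamma_i+4b_i,\qquad \gamma_3\in[\Gamma_i+3b_i,\Gamma_i+4b_i).$$
At a corner, where $\Gamma_i=0$, the value $\gamma_1\in(0,b_i]$ is free. Elsewhere we take $\gamma_1=\Gamma_i+b_i$. This is smaller than the preceding $\gamma_3$, because $|\Gamma_i-\Gamma_{i-1}|\le b_i$. By induction, the three scalings produce $V<0$, $V<0$ and $V>0$, in that order.

**Step 3: Step sizes and points.** The last step of each group is called *long*, and the others are called *short*. For the $j$-th short step of group $i$, choose $\alpha_k\in\rho^{\mathbb Z}$ so that $s_k=\alpha_kd_k$ satisfies
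$$\rho\varepsilon^{2j}h(i)<\|s_k\|\le\varepsilon^{2j}h(i).\tag{4.2}$$
In particular, $\alpha_0=\alpha_1=1$.

Let $x_0$ have the horizontal coordinates of $p_0$. For the long step, choose $\alpha_k$ so that $\alpha_kV=a_i^T(p_{i+1}-x_k)$. This number is positive, by the horizontal error estimate below. As $\gamma_3$ varies, the modulus of the last scaling factor covers $(0,F_i]$, where
$$F_i=\frac{b_i}{\mu(\Gamma_i+3b_i)}.$$
We select $\gamma_3$ so that this modulus lies in $(\rho F_i,F_i]$ and $\alpha_k\in\rho^{\mathbb Z}$.

Every scaling factor is now bounded away from zero by a number that does not depend on our choices within group $i$ or before it. The factor belonging to the free value $\gamma_1$ at a corner tends to infinity as $\gamma_1\to0$. Hence, by choosing that value small enough, we can make all directions as long as we wish up to and including the next turn. Doing so at each corner, we arrange that for $k\ge2$ in group $i$,
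$$\|d_k\|\ge1,\qquad\|g_k\|\le\varepsilon^2h(i)\|d_k\|,\qquad\|g_k\|^2\le\rho\varepsilon^9\delta_2h(i)\|d_k\|.\tag{4.3}$$
We also arrange that each turn has $-2\gamma\le\gamma'<0$, and that the horizontal part of each oblique direction has at most half its length.

Horizontal errors do not accumulate. The short steps of a group have total length $O(\varepsilon^2h(i))$, and each long step removes the error along $a_i$. The error across $a_i$ changes only at corners, and it is removed by the long step that leaves the next corner.

Now consider vertical displacements. The steps belonging to row $n$ have total length $O(1)$. Apart from at most three short steps, each has vertical part at most $\varepsilon^2h_n\|s_k\|$, by (4.3). The vertical displacements in row $n$ therefore have total length $O(\varepsilon^2h_n)$. We choose the third coordinate of $x_0$ so that the third coordinate of $x_k$ tends to zero.

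It follows that, for $k$ in group $i$,
$$\|x_k-p_i\|=O(\varepsilon^2h(i)),\tag{4.4}$$
and the long step equals $\sigma_i+O(\varepsilon^2h(i))$. For $k\ge2$, we also have
$$\|g_k-\Gamma_ie_3\|=O(\eta h(i)),\qquad|g_k^Ts_k|\le\varepsilon\delta_2\|s_k\|^2.\tag{4.5}$$
The second bound uses (4.3) and $\|s_k\|\ge\rho\varepsilon^8h(i)$. Since $\|s_k\|\le1\le\|d_k\|$ for $k\ge2$, all $\alpha_k$ belong to $\{1,\rho,\rho^2,\dots\}$.

**Step 4: Function values.** For each short step, define
$$\Phi_k(x)=\|s_k\|^2P\big(1-\|x-x_{k+1}\|/\|s_k\|\big),$$
and let $W=U+\sum\Phi_k$. Since $|P'(1-t)|\le t\sup|P''|$ for $t\ge0$, each $\nabla\Phi_k$ is $(4+O(\varepsilon))$-Lipschitz.

By (4.2) and (4.4), the first $\Phi_k$ of a group is supported where $U$ is constant. Each later one is supported in the ball on which its predecessor equals its maximum. Different groups have disjoint supports. The series converges uniformly together with its gradient. Hence $W$ is bounded and $\nabla W$ is $(4+O(\varepsilon))$-Lipschitz.

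Within a group, $\Phi_l$ equals $\|s_l\|^2$ near $x_k$ if $l<k$, and vanishes near $x_k$ if $l\ge k$. Together with (4.1), this gives
$$\nabla W(x_k)=0,\qquad W(x_{k+1})-W(x_k)=(1+O(\varepsilon))\|s_k\|^2.\tag{4.6}$$
We claim that, for $k\ge2$ and $t\ge1/\rho$,
$$W(x_k+ts_k)-W(x_k)\le(\kappa+O(\varepsilon))\,t^2\|s_k\|^2.\tag{4.7}$$

Let $k$ be in group $i$, and put $z=x_k+ts_k$ and $R=t\|s_k\|$. If $z$ lies in the support of another group $i'$, then $R\ge h(i')/2$. That group contributes at most $2\varepsilon^4h(i')^2=O(\varepsilon)R^2$. It remains to consider $U$ and the functions $\Phi_l$ of group $i$. There are three cases.

- *The step is long.* These $\Phi_l$ are already maximal at $x_k$. We have $z=p_i+t\sigma_i+O(\varepsilon^2R)$, and $\nabla U=O(R)$ within distance $2R$ of $p_i$. By (4.1), $U$ increases by at most $(\rho(2-\rho)+O(\varepsilon))R^2$, because $(2t-1)/t^2\le\rho(2-\rho)$.

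- *The step is short and $R\le\varepsilon h(i)/2$.* Then $U(z)=U(x_k)$. The $\Phi_l$ increase in total by at most $(1+O(\varepsilon))\|s_k\|^2\le(\rho^2+O(\varepsilon))R^2$.

- *The step is short and $R>\varepsilon h(i)/2$.* The $\Phi_l$ contribute $O(\varepsilon)R^2$. If the step is oblique, then $\nabla U(x_k)=0$ shows that $U$ increases by at most $(2+O(\varepsilon))(R/2)^2$. Otherwise, the horizontal part of $z$ is $p_i-t'a_i+O(\varepsilon R)$ with $0\le t'\le R$. By (4.1), $U$ then increases by at most $O(\varepsilon)R^2$.

This proves (4.7).

**Step 5: The objective.** Let $\mathcal B$ be the ball of radius $3$ about the origin, and put
$$G_0(x)=(\eta/\pi)\sin(\pi\xi_1)\sin\xi_3+\eta\operatorname{dist}(x,\mathcal B)^2.$$
Then $\nabla G_0$ is $O(\eta)$-Lipschitz and $\nabla G_0(p_i)=\Gamma_ie_3$. Let $q_k=g_k-\nabla G_0(x_k)$ for $k\ge2$, and $q_k=-\nabla G_0(x_k)$ for $k=0,1$. By (4.4) and (4.5), $q_k=O(\eta h(i))$ for $k$ in group $i$.

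The balls with centers $x_k$ and radii $r_k=\rho\varepsilon^8h(i)/5$ are disjoint. Fix a smooth function $\chi:\mathbb R^3\to[0,1]$ that equals $1$ near $0$ and is supported in the open unit ball. Define
$$G(x)=G_0(x)+\sum_{k\ge0}\chi\Big(\frac{x-x_k}{r_k}\Big)q_k^T(x-x_k),$$
$$Z(x)=\sum_{k=0}^1\chi\Big(\frac{4(x-x_k)}{\|s_k\|}\Big)\big(2\|s_k\|^2+g_k^T(x-x_k)\big),$$
$$f=-\nu\delta_2W+G+Z.$$

The first series converges uniformly together with its gradient. The Lipschitz constant of $\nabla G$ is $O(\eta\varepsilon^{-8})=O(\varepsilon)\delta_2$.

For $k=0,1$ we have $\|g_k\|\le\|s_k\|$. Hence $Z\ge0$, and $\nabla Z$ is Lipschitz with an absolute constant $C_0$. The two terms of $Z$ have disjoint supports near $p_0$, and $Z$ vanishes near every $x_k$ with $k\ge2$.

Thus $f$ is coercive and $\nabla f(x_k)=g_k$ for all $k$. Assertion (i) holds because $(4\nu+O(\varepsilon))\delta_2\le\Lambda$.

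It remains to check the line search. For $k\ge2$, (4.6) gives
$$f_{k+1}-f_k\le g_k^Ts_k-(\nu-O(\varepsilon))\delta_2\|s_k\|^2,$$
so $\alpha_k$ satisfies (3.1). For $t\ge1/\rho$, it follows from (4.5), (4.7) and $Z\ge0$ that
$$f(x_k+ts_k)-f_k\ge-(\nu\kappa+O(\varepsilon))\delta_2t^2\|s_k\|^2>-\delta_2t^2\|s_k\|^2.$$
So every larger trial step is rejected.

For $k=0,1$, we have $\nabla G(x_k)=0$ and
$$Z(x_k)-Z(x_{k+1})\ge\|s_k\|^2\ge-g_k^Ts_k.$$
With (4.6), this shows that the unit step is accepted.

Algorithm 3.1 therefore generates $\{x_k\}$. By (4.4), the set of accumulation points is $I$. By (4.5) and continuity,
$$g(\xi_1,0,0)=(\eta/\pi)\sin(\pi\xi_1)\,e_3\quad\text{on }I.$$
This proves (ii). □

## 5 Conclusions

For objectives that are bounded below and have a Lipschitz gradient near the level set, DLTTCG satisfies an $O(\epsilon^{-2})$ iteration bound. Its bounded iterates converge under the KL property. Neither result needs a restart or an angle condition.

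For bounded iterates, the gradients are square summable when the oscillation of the Hessian stays below $4\delta_2$ at the accumulation points. Any larger bound on the oscillation admits nonstationary accumulation points. We have not settled whether the gradients are square summable when $L=4\delta_2$, nor whether they tend to zero when the oscillation reaches $4\delta_2$ and $L>4\delta_2$.
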